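# Cubic Invariance and the Limits of Rank-One $H^2$ Coordination of Homogeneous Agents

Claude

*Autonomous unpublished manuscript*

*Abstract*—A diagonal-plus-rank-one control law coordinates identical agents by means of one single-agent design and one averaging operation. Earlier work states that such a law is $H^2$ optimal whenever the links between the agents are confined to a linear subspace. We show that this fails even for quadratically invariant subspaces, for which the single-agent design is convex. For every $\nu\ge3$, the squared $H^2$ cost of the law can exceed the optimum for $\nu$ agents by a factor arbitrarily close to $\nu$, the largest possible, although the law is optimal for all smaller groups. We also identify the missing condition. For closed, quadratically invariant subspaces of time-invariant controllers whose stable elements are dense, the law is optimal for all group sizes and all frequency weights if and only if the subspace is closed under a cyclic product of degree three. Reciprocal links generally violate this condition, and near-optimal coordination may then require a rank proportional to $\nu$.

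## I. INTRODUCTION

Limits on who may know what can turn a routine optimal control problem into a very hard one [1]. Two kinds of structure are commonly used to keep large problems manageable. One is quadratic invariance of the constraint, which makes the set of admissible Youla parameters convex [2] and is essentially necessary for this [3]. The other is symmetry, which permits a convex problem to be averaged down to a smaller one [4], [5]. For groups of identical agents the outcome is often a local feedback supplemented by a term that depends on a group average [6]–[8]. Explicit solutions are also available when decoupled agents communicate with delays [9].

Our point of departure is the work of Madjidian, Mirkin, and Rantzer [10]. There, $\nu$ identical agents must keep a weighted sum of their inputs at zero, and every link between two agents must belong to a given subspace $\mathcal K_c$. Theorem 3.1 of [10] asserts that, for any subspace for which the single-agent problem is well posed, an optimal controller is obtained by applying the single-agent solution to each agent's deviation from the average. The proof changes coordinates to obtain $\nu-1$ uncoupled copies of the agent and then optimizes the copies separately.

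That last step needs justification, because a constrained controller might profit from coupling the copies. Gains from asymmetric designs are known in other structured problems [11]. One might nevertheless expect quadratic invariance of $\mathcal K_c$ to exclude them. In this paper we show that it does not, and we determine what must be added.

After formulating the problem in Section II, we introduce *cubic invariance* in Section III. For a closed, quadratically invariant subspace, this condition guarantees the conclusion of [10]. If the subspace is time invariant and its stable elements are dense, the condition is also necessary for that conclusion to hold under all frequency weights. The proof rests on an algebraic lemma: cyclic sums of lengths two and three generate those of every length. The lemma is analogous to Cohn's theorem on reversal-symmetric sums [12]. In Section IV we confirm the results of [10] for delayed and sampled-data links and settle the case of reciprocal links. Section V gives examples in which the loss approaches its largest possible value, and a lower bound on the rank needed to avoid it. Section VI lists what remains open.

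*Notation:* A prime denotes transposition without conjugation, $\otimes$ is the Kronecker product, and $e_i$ are the standard basis vectors. The Frobenius and $H^2$ norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. In formulas for a group, a single-agent system $G$ stands for $I\otimes G$. Throughout, $g(s):=1/(s+1)$. For elements of an associative algebra we write $a\circ b:=ab+ba$ and define the cyclic sum and the standard polynomial by
$$\langle a_1,\dots,a_r\rangle:=\sum_{k=1}^r a_k\cdots a_ra_1\cdots a_{k-1},\qquad \mathrm{St}_r(a_1,\dots,a_r):=\sum_{\pi}\operatorname{sgn}(\pi)\,a_{\pi(1)}\cdots a_{\pi(r)},$$
where $\pi$ runs over all permutations.

## II. PROBLEM FORMULATION

Consider $\nu\ge2$ agents
$$\dot x_i=Ax_i+B_ww_i+B_uu_i,\qquad z_i=W_xx_i+W_uu_i,\tag{1}$$
with states $x_i(t)\in\mathbb R^n$, disturbances $w_i(t)\in\mathbb R^n$, and inputs $u_i(t)\in\mathbb R^m$. The *weights* $W_x$ and $W_u$ are proper, stable, real-rational transfer matrices. A controller $u=Kx$ has blocks $K_{ij}$, and its *cost* is $\|T_{zw}\|_2^2$, where $T_{zw}$ is the aggregate closed-loop system. Given a unit vector $\mu\in\mathbb R^\nu$ and a subspace $\mathcal K_c$, the coordination problem is
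$$J_\nu:=\inf_{\text{stabilizing }K}\|T_{zw}\|_2^2\tag{2a}$$
$$\text{subject to}\quad \sum_i\mu_iu_i\equiv0,\tag{2b}$$
$$K_{ij}\in\mathcal K_c\quad\text{for } i\ne j.\tag{2c}$$

Let $\gamma_0^2$ be the cost of one uncontrolled agent. Let $\gamma_\alpha^2$ be the infimal cost of one agent under stabilizing controllers $K_\alpha\in\mathcal K_c$, without (2b). Optimizing the *rank-one law*
$$u_i=K_\alpha(x_i-\mu_i\bar x),\qquad \bar x:=\sum_j\mu_jx_j,\tag{3}$$
over $K_\alpha$ gives the cost
$$\hat J_\nu:=\gamma_0^2+(\nu-1)\gamma_\alpha^2.$$
The assertion of [10, Thm. 3.1] is that $J_\nu=\hat J_\nu$. We ask when this is true and how large $\hat J_\nu/J_\nu$ can be.

*Remark 2.1:* The weights in [10] are static, but dynamic weights fit that formulation as well. Append their states to the agent and let the elements of $\mathcal K_c$ ignore these states. To keep $B_w$ square and nonsingular, drive each appended state by its own disturbance with a small gain $\eta$. This adds a controller-independent amount $O(\eta^2)$ to the cost of each agent and leaves $\hat J_\nu-J_\nu$ unchanged. The examples of Section V are therefore counterexamples to [10, Thm. 3.1] as stated. ▽

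## III. ABSTRACT CRITERION

As in [10], we assume that

$\mathcal A_1$: $A$ is Hurwitz,

$\mathcal A_2$: $B_w$ is invertible,

$\mathcal A_3$: all entries of $\mu$ are nonzero.

Put $G_w:=(sI-A)^{-1}B_w$ and $G:=(sI-A)^{-1}B_u=G_wB_w^{-1}B_u$. We regard controllers as maps on the range of $G_w$, which contains all state trajectories starting at zero. Let $\mathcal L$ be the space of causal linear controllers $K$, time invariant or periodic with a fixed period $h$, such that $KG_w$ is an integral operator with a locally square-integrable kernel. This covers proper rational, delayed, and sampled-data controllers. The $L^2$ norm of the kernel on $[0,T]^2$ is denoted by $|K|_T$. Convergence, closedness, and density in $\mathcal L$ refer to these seminorms.

The product
$$K_1*K_2:=K_1GK_2$$
is continuous and makes $\mathcal L$ an associative algebra. A Volterra operator with a square-integrable kernel has spectral radius zero [13, Ch. 1]. Hence the mutually inverse series
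$$Q:=K(I-GK)^{-1}=\sum_{r\ge1}K^{*r},\qquad K=\sum_{r\ge1}(-1)^{r-1}Q^{*r}\tag{4}$$
converge absolutely in every seminorm, for one agent or for a group. In terms of the Youla parameter $Q$,
$$T_{zw}=T_1+T_2QG_w,\qquad T_1:=W_xG_w,\quad T_2:=W_xG+W_u.\tag{5}$$
An element $Q$ is called *stable* if $QG_w$ is bounded on $L^2$ and has finite $H^2$ norm. A controller is *stabilizing* if its Youla parameter is stable. Under $\mathcal A_{1,2}$, this is the usual internal stability for rational controllers.

The subspace $\mathcal K_c$ is *quadratically invariant* [2] if $KGK\in\mathcal K_c$ for all $K\in\mathcal K_c$. We call it *cubically invariant* if
$$K_1GK_2GK_3+K_2GK_3GK_1+K_3GK_1GK_2\in\mathcal K_c\quad\text{for all }K_1,K_2,K_3\in\mathcal K_c.\tag{6}$$
The following assumptions on the subspace will be used:

$\mathcal B_1$: $\mathcal K_c\subset\mathcal L$ is closed and quadratically invariant,

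$\mathcal B_2$: the elements of $\mathcal K_c$ are time invariant, and its stable elements are dense in it.

Our main result, proved in §III-A, is as follows.

**Theorem 3.1:** Let $\mathcal A_{1\text{–}3}$ and $\mathcal B_1$ hold.

1. If $\mathcal K_c$ is cubically invariant, then $J_\nu=\hat J_\nu$ for every $\nu$ and all weights. In particular, (3) is optimal whenever $K_\alpha$ attains $\gamma_\alpha$.
2. If $\mathcal K_c$ is not cubically invariant and $\mathcal B_2$ holds, then there are weights and a number $\delta>0$ such that
$$J_\nu\le\hat J_\nu-\Big\lfloor\frac{\nu-1}2\Big\rfloor\delta\quad\text{for every }\nu.$$
▽

Thus, under $\mathcal B_{1,2}$, three agents decide the matter. If the rank-one law is optimal for three agents under all weights, then it is optimal for any number of agents under all weights. Note that part 1 does not require the group problem to be convex in $Q$; see Remark 4.1.

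### A. Proof of Theorem 3.1

Let $\Phi_N$ be the infimal cost of $N$ agents under stabilizing controllers *all* of whose blocks lie in $\mathcal K_c$, with (2b) omitted. Then $\Phi_1=\gamma_\alpha^2$, and block-diagonal controllers show that $\Phi_{M+N}\le\Phi_M+\Phi_N$. The first lemma records what the argument of [10, §III-A] gives for an arbitrary subspace.

**Lemma 3.2:** Under $\mathcal A_{1\text{–}3}$, $J_\nu=\gamma_0^2+\Phi_{\nu-1}$ for every subspace $\mathcal K_c\subset\mathcal L$.

*Proof:* Constraint (2b) reads $(\mu'\otimes I)Q=0$, which by (4) is equivalent to $(\mu'\otimes I)K=0$. Each diagonal block of a feasible $K$ is then a linear combination of off-diagonal blocks, so it too lies in $\mathcal K_c$.

Choose an orthogonal $U$ with $U\mu=e_1$ and multiply all aggregate signals by $U\otimes I$. This preserves the plant, the cost, and the requirement that all blocks lie in $\mathcal K_c$. Constraint (2b) now says that the first block row of $K$ vanishes. Hence $Q$ and $T_{zw}$ are block lower triangular. The two diagonal blocks of $T_{zw}$ are $T_1$ and the closed loop of the last $\nu-1$ agents under the trailing submatrix of $K$, which is stabilizing. The cost is therefore at least $\gamma_0^2+\Phi_{\nu-1}$. Controllers whose first block column also vanishes give the reverse inequality. ■

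The issue is thus whether $\Phi_N=N\Phi_1$. The next lemma is the main ingredient.

**Lemma 3.3:** Let $\mathcal S$ be a subspace of a real associative algebra such that $a^2\in\mathcal S$ and $\langle a,b,c\rangle\in\mathcal S$ for all $a,b,c\in\mathcal S$. Then $\langle a_1,\dots,a_r\rangle\in\mathcal S$ for every $r$ and all $a_1,\dots,a_r\in\mathcal S$.

*Proof:* Write $\equiv$ for equality modulo $\mathcal S$, and let $a,b,c\in\mathcal S$. Polarization and the familiar Jordan-algebra identity $2aba=a\circ(a\circ b)-a^2\circ b$ give
$$a\circ b\equiv0,\qquad aba\equiv0,\qquad abc+cba\equiv0.\tag{7}$$

*Step 1: long products reduce to short ones.* By (7) and the cubic hypothesis,
$$(a\circ b)c+a(b\circ c)=2abc+bac+acb\equiv2abc-cab-bca\equiv3abc.$$
So $abc\in\mathcal S+\mathcal S^2$, where $\mathcal S^2$ is the span of products of two elements of $\mathcal S$. By induction on the length, every product of elements of $\mathcal S$ lies in $\mathcal S+\mathcal S^2$.

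*Step 2: the two ends of a product can be exchanged.* Direct expansion gives
$$\begin{aligned}
a\circ\langle a,b,c\rangle&=2abca+a^2bc+bca^2+acab+caba,\\
\langle a,a\circ b,c\rangle&=abca+a^2bc+ca^2b+baca+abac+caba,\\
\langle a,b,a\circ c\rangle&=abca+bca^2+ca^2b+abac+acab+baca.
\end{aligned}$$
The left-hand sides lie in $\mathcal S$. The right-hand sides add up to
$$4abca+2\langle a^2,b,c\rangle+2\,b\circ(aca)+2\,c\circ(aba).$$
Hence $abca\in\mathcal S$. Together with (7) and Step 1, this gives $apa\in\mathcal S$ for every product $p$ of elements of $\mathcal S$. Polarizing in $a$,
$$apb+bpa\equiv0.\tag{8}$$

*Step 3: induction on $r$.* The claim holds for $r\le3$. For $r\ge4$, put $p=a_3\cdots a_r$. Then
$$\langle a_1,a_2,a_3,\dots,a_r\rangle+\langle a_2,a_1,a_3,\dots,a_r\rangle=\langle a_1\circ a_2,a_3,\dots,a_r\rangle+a_1pa_2+a_2pa_1\equiv0$$
by the induction hypothesis and (8). A cyclic sum is unchanged by cyclic shifts of its arguments. Its class modulo $\mathcal S$ therefore changes sign under every adjacent transposition, so this class is an alternating function of $a_1,\dots,a_r$.

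If $r$ is even, the shift by one place is an odd permutation. The class then equals its own negative and vanishes.

If $r$ is odd, all cyclic shifts are even, and
$$r!\,\langle a_1,\dots,a_r\rangle\equiv\sum_\pi\operatorname{sgn}(\pi)\langle a_{\pi(1)},\dots,a_{\pi(r)}\rangle=r\,\mathrm{St}_r(a_1,\dots,a_r).$$
For the same reason, for every odd $k\ge3$,
$$3(k-2)!\,\mathrm{St}_k(a_1,\dots,a_k)=\sum_\pi\operatorname{sgn}(\pi)\big\langle \mathrm{St}_{k-2}(a_{\pi(1)},\dots,a_{\pi(k-2)}),\,a_{\pi(k-1)},\,a_{\pi(k)}\big\rangle.$$
Starting from $\mathrm{St}_1(a)=a$, this shows that all standard polynomials of odd degree map elements of $\mathcal S$ into $\mathcal S$. The class vanishes in this case too. ■

We turn to the theorem. Under $\mathcal B_1$, the identity $2a^{r+1}=a\circ a^r$ shows that $\mathcal K_c$ contains all $*$-powers of its elements. By (4) we recover the basic fact of [2]: for a single agent,
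$$K\in\mathcal K_c\iff Q\in\mathcal K_c.\tag{9}$$

*Proof of part 1:* Let $K$ be a stabilizing controller for $N$ agents with all blocks in $\mathcal K_c$. For every $r$,
$$\sum_i(K^{*r})_{ii}=\sum_{i_1,\dots,i_r}K_{i_1i_2}*\cdots*K_{i_ri_1}=\frac1r\sum_{i_1,\dots,i_r}\langle K_{i_1i_2},\dots,K_{i_ri_1}\rangle,$$
which lies in $\mathcal K_c$ by Lemma 3.3. By (4) and closedness, the stable system
$$\bar Q:=\frac1N\sum_iQ_{ii}$$
belongs to $\mathcal K_c$. By (9), it is the Youla parameter of a stabilizing single-agent controller in $\mathcal K_c$. Discarding the off-diagonal blocks in (5) and using convexity of the squared norm,
$$\|T_{zw}\|_2^2\ge\sum_i\|T_1+T_2Q_{ii}G_w\|_2^2\ge N\|T_1+T_2\bar QG_w\|_2^2\ge N\gamma_\alpha^2.$$
Thus $\Phi_N=N\gamma_\alpha^2$, and Lemma 3.2 gives the result. ■

*Proof of part 2:* Relations (7) use only quadratic invariance, and they give
$$\mathrm{St}_3(a,b,c)=\langle a,b,c\rangle-\langle c,b,a\rangle\equiv2\langle a,b,c\rangle.$$
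Since (6) fails, density and closedness provide stable $K_1,K_2,K_3\in\mathcal K_c$ with $\mathrm{St}_3(K_1,K_2,K_3)\notin\mathcal K_c$, the products being taken with $*$.

Consider the real Pauli matrices
$$P_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad P_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad P_3=P_2P_1.\tag{10}$$
They are traceless, anticommute pairwise, and satisfy $P_1^2=P_2^2=-P_3^2=P_1P_2P_3=I$. Hence $\frac12\operatorname{tr}(P_aP_bP_c)$ is the sign of $(a,b,c)$ if the indices are distinct, and zero otherwise.

For two agents take $K(t)=t\sum_aP_a\otimes K_a$. By the small-gain theorem it is stabilizing for small real $t$. By (4), the average $\bar Q(t)$ of the two diagonal blocks of its Youla parameter is a convergent power series in $t$, and its cubic coefficient is $\mathrm{St}_3(K_1,K_2,K_3)$. If $\bar Q(t)$ belonged to the closed subspace $\mathcal K_c$ for all small $t$, so would every coefficient. We can therefore fix a stabilizing $K(t)$, with Youla parameter $Q$, such that $\bar Q\notin\mathcal K_c$.

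It remains to choose weights that reward this. Let $\mathcal H$ be the Hilbert space of time-invariant $R\in\mathcal L$ with $\|R\|:=\|RG_w\|_2<\infty$, and use the same norm for block matrices. The subspace $\mathcal M:=\mathcal K_c\cap\mathcal H$ is closed in $\mathcal H$, because $|R|_T\le\sqrt T\|R\|$. Let $V\ne0$ be the component of $\bar Q$ orthogonal to $\mathcal M$, and define the continuous function
$$f(R):=2\operatorname{dist}(R,\mathcal M)^2-\|Q-I_2\otimes R\|^2.$$
Expanding the square gives $f(\lambda V)=4\lambda\|V\|^2-\|Q\|^2$, which is positive for large $\lambda$. Proper stable rational matrices are dense in $\mathcal H$, since $R\mapsto RG_w$ maps them onto the strictly proper stable rational matrices. So $\delta:=f(R)>0$ for some such $R$.

Take $W_x=-R$ and $W_u=I+RG$. Then $T_1=-RG_w$ and $T_2=I$. By (9), $\gamma_\alpha\ge\operatorname{dist}(R,\mathcal M)$, while the two-agent controller above has cost $\|Q-I_2\otimes R\|^2$. Hence $\Phi_2\le2\gamma_\alpha^2-\delta$. Subadditivity of $\Phi_N$ and Lemma 3.2 finish the proof. ■

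### B. Bounds for arbitrary subspaces

Theorem 3.1 also limits what can be gained when no invariance is assumed.

**Corollary 3.4:** Let $\mathcal A_{1\text{–}3}$ hold and let $\mathcal K_c\subset\mathcal L$ be any subspace. Let $\check\gamma^2$ be the infimal single-agent cost over the smallest closed, quadratically and cubically invariant subspace containing $\mathcal K_c$. Then
$$\gamma_0^2+(\nu-1)\check\gamma^2\le J_\nu\le\hat J_\nu\le\nu J_\nu,\tag{11}$$
and $J_2=\hat J_2$.

*Proof:* The first inequality is part 1 of Theorem 3.1 for the larger subspace. The rest follows from Lemma 3.2, using $\gamma_\alpha\le\gamma_0$ and $J_\nu\ge\gamma_0^2$. ■

*Remark 3.1:* Quadratic invariance cannot be dropped from part 1. Take $A=-I_2$, $B_w=I_2$, $B_u=e_2e_1'$, $W_u=I_2$, $W_x=3g\,e_2e_1'$, and $\mathcal K_c=\{kI_2:k\in\mathbb R\}$. Condition (6) holds because $G^2=0$. The controller $X\otimes I_2$ has cost $\|X\|_F^2+\frac14\|X^2+3I\|_F^2$. Thus $2\Phi_1=9/2$, whereas $X=P_3$ gives $\Phi_2\le4$. ▽

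## IV. PARTICULAR CLASSES OF CONSTRAINTS

### A. Delayed and sampled-data links

Suppose that $K_1GK_2\in\mathcal K_c$ for all $K_1,K_2\in\mathcal K_c$. Then both invariance conditions hold trivially.

This is the case for links with delay $h$. They form a closed subspace, characterized by the vanishing of the impulse response of $KG_w$ on $[0,h)$. It is also the case for sampled-data links $\mathcal H_hK_d\mathcal S_h$, with ideal sampler $\mathcal S_h$, zero-order hold $\mathcal H_h$, and causal shift-invariant $K_d$. Indeed, $\mathcal S_hG\mathcal H_h$ is itself causal and shift invariant. This subspace is closed because convergence in $\mathcal L$ forces each Markov parameter of $K_d$ to converge.

Part 1 of Theorem 3.1 thus confirms the optimality of the rank-one law for the two classes treated in [10, Sec. IV].

### B. Reciprocal links

Let $m=n$ and $G(s)'=G(s)$, as for a reciprocal plant. Let $\mathcal K_{\rm sym}$ consist of the time-invariant elements of $\mathcal L$ with symmetric impulse response. This is one of the standard quadratically invariant constraints [2]. It restricts each link separately and does not require $K_{ij}=K_{ji}$.

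For time-invariant controllers, convergence in $\mathcal L$ means local $L^2$ convergence of the impulse response of $gK$. Hence $\mathcal K_{\rm sym}$ is closed, and truncating that response shows that its stable elements are dense. So $\mathcal B_{1,2}$ hold.

**Proposition 4.1:** Let $\mathcal A_{1\text{–}3}$ hold, $G'=G\ne0$, $\mathcal K_c=\mathcal K_{\rm sym}$, and $\nu\ge3$. Then $J_\nu=\hat J_\nu$ for all weights if and only if $n\le2$ and $\operatorname{rank}B_u=1$.

*Proof:* For symmetric $K_a$, the $*$-polynomial $\mathrm{St}_3(K_1,K_2,K_3)$ is skew-symmetric. Cubic invariance therefore holds if and only if it always vanishes. By density and analyticity, it suffices to consider stable $K_a$ at real $s>0$. Fix such an $s$ and choose an orthonormal basis in which $G(s)=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with the nonzero entries first. Their number is $\operatorname{rank}B_u$.

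If the rank is at least two, the constant gains $e_1e_1'$, $e_2e_2'$, and $e_1e_2'+e_2e_1'$ give $\mathrm{St}_3=\lambda_1\lambda_2(e_2e_1'-e_1e_2')\ne0$.

If the rank is one, then $K_aGK_bGK_c=\lambda_1^2(e_1'k_b)\,k_ak_c'$, where $k_a:=K_ae_1$. So $\mathrm{St}_3$ is an alternating trilinear function of $k_1,k_2,k_3\in\mathbb R^n$, and it vanishes for $n\le2$. For $n\ge3$, symmetric gains with $k_a=e_a$ give $\lambda_1^2(e_3e_2'-e_2e_3')\neq0$. Theorem 3.1 now applies. ■

*Remark 4.1:* For $n=2$ and $\operatorname{rank}B_u=1$, the choice $k_a=e_a$ gives the nonsymmetric value $K_1GK_2=\lambda_1e_1e_2'$. This product is a diagonal block of $KGK$ for $K=e_1e_2'\otimes K_1+e_2e_1'\otimes K_2$. The constraint defining $\Phi_N$, $N\ge2$, is then not quadratically invariant, and the convexity argument of [2] is unavailable. The rank-one law is optimal nonetheless. ▽

## V. EXTREMAL EXAMPLES

The gap $\delta$ in Theorem 3.1 may be small. We now show that the factor $\nu$ in (11) can be approached under quadratic invariance. In both examples the single-agent problem has a unique solution, as [10] requires.

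It is convenient to sort signals by channel. We write $x^a$ for the vector formed by the $a$th state components of all agents, and similarly for other signals, so that $u^a=\sum_bK^{ab}x^b$.

### A. Reciprocal links can require high rank

Say that a time-invariant controller has *coordination rank* at most $r$ if each $K^{ab}(s)$ is a diagonal matrix plus a matrix of rank at most $r$. The law (3) has coordination rank at most one.

Take $n=m=4$, $\mathcal K_c=\mathcal K_{\rm sym}$, $0<\sigma\le1$, and
$$A=-I,\qquad B_u=\operatorname{diag}(0,1,1,0),\qquad B_w=D:=\operatorname{diag}(1,\sigma,\sigma,1),$$
$$z_i=D(u_i-Rx_i),\qquad R:=\rho\,(e_1e_4'-e_4e_1'),\qquad\rho(s):=\frac1{s^2+2s+2}.$$
Here $\gamma_0^2=2\|g\rho\|_2^2$ does not depend on $\sigma$.

**Theorem 5.1:** Let $\varepsilon>0$. For sufficiently small $\sigma$, the following hold in this example for all $\nu\ge2$ and all $\mu$ satisfying $\mathcal A_3$.

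1. The unique single-agent optimum is $K_\alpha=0$, so $\hat J_\nu=\nu\gamma_0^2$.
2. $J_\nu\le(1+\varepsilon\nu)\gamma_0^2$ for odd $\nu$, and $J_\nu\le(2+\varepsilon\nu)\gamma_0^2$ for even $\nu$.
3. Every feasible controller of coordination rank at most $r$ has cost at least $(\nu-16r)\gamma_0^2$. ▽

In a large group the optimal cost is thus an arbitrarily small fraction of $\hat J_\nu$, but even halving $\hat J_\nu$ takes coordination rank at least $\nu/32$.

*Proof:* Since $RG=0$ and $DRD=R$, formula (5) becomes
$$T_{zw}=g\,(DQD-R).\tag{12}$$
For one agent, $DQD$ is symmetric and $R$ is skew-symmetric. The cost is therefore $\gamma_0^2+\|gDQD\|_2^2$, which proves part 1.

For two agents, use the matrices (10) to define the controller
$$\begin{bmatrix}u^1\\u^2\\u^3\\u^4\end{bmatrix}=\begin{bmatrix}-(s+1)\rho I&P_2&0&0\\P_2&0&P_3&0\\0&P_3&0&P_1\\0&0&P_1&-(s+1)\rho I\end{bmatrix}\begin{bmatrix}x^1\\x^2\\x^3\\x^4\end{bmatrix}.$$
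It satisfies $K^{ab}=K^{ba}$, so all its blocks $K_{ij}$ are symmetric. Its Youla parameter is the map $v\mapsto u$ obtained with $x=v+Gu$. The only feedback loop involves $x^2$ and $x^3$. As $P_3^2=-I$, its poles are $-1\pm\mathrm j$, so $Q$ is stable.

For $v^2=v^3=0$, solving this loop gives
$$x^2=\rho\big((s+1)P_2v^1+P_3P_1v^4\big),\qquad x^3=\rho\big(P_3P_2v^1+(s+1)P_1v^4\big).$$
Consequently,
$$u^1=\rho P_2P_3P_1v^4=\rho v^4,\qquad u^4=\rho P_1P_3P_2v^1=-\rho v^1.$$
Reciprocal links thus reproduce the skew-symmetric target exactly, and the four corner channel blocks of (12) vanish. Every other block carries a factor $\sigma$ or $\sigma^2$, and $Q$ does not depend on $\sigma$. Hence $\Phi_2=O(\sigma^2)$. Part 2 follows from Lemma 3.2 by splitting the $\nu-1$ copies into pairs and at most one single copy.

For part 3, recall from the proof of Lemma 3.2 that all blocks of a feasible $K$ are symmetric. The $(a,b)$ channel block of $K-K'$ is then $K^{ab}-(K^{ab})'$, which has rank at most $2r$. So $K-K'$ has rank at most $32r$. Since $G'=G$,
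$$Q-Q'=(I+QG)(K-K')(I+GQ'),$$
and $Q-Q'$ has rank at most $32r$ as well.

At almost every frequency, the skew-symmetric part of (12) therefore differs from $-I_\nu\otimes gR$ by a matrix of rank at most $32r$. The matrix $I_\nu\otimes gR$ has $2\nu$ singular values equal to $|g\rho|$. By the Eckart–Young theorem, $\|T_{zw}\|_F^2\ge(2\nu-32r)|g\rho|^2$. Integration over frequency completes the proof. ■

### B. The loss can first appear at any group size

The conclusion that three agents decide concerns all weights together. For fixed weights, optimality in groups up to any given size does not imply optimality in the next larger group.

**Theorem 5.2:** For every $\nu_0\ge3$ and $\varepsilon>0$ there are an agent satisfying $\mathcal A_{1,2}$, weights, and a subspace $\mathcal K_c$ of static gains with $KGK=0$ for all $K\in\mathcal K_c$, such that the single-agent optimum is unique and, under $\mathcal A_3$,
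$$J_\nu=\hat J_\nu\quad\text{for }2\le\nu<\nu_0,\qquad \hat J_{\nu_0}\ge(\nu_0-\varepsilon)J_{\nu_0},\qquad J_{\nu_0}>0.$$
▽

We use the Amitsur–Levitzki theorem [14]: $\mathrm{St}_d$ vanishes on $M\times M$ matrices whenever $d\ge2M$. The description of $\mathrm{St}_d$ through the exterior algebra is borrowed from Rosset [15], and the one through Eulerian trails from Swan [16].

*Proof:* Put $N=\nu_0-1$ and $d=2N-1$. Let the state and input spaces be the exterior algebra of $\mathbb R^d$, with channels indexed by the subsets of $\Omega=\{1,\dots,d\}$. Let $F_a$ be left exterior multiplication by $e_a$, and let $\mathcal K_c=\operatorname{span}\{F_1,\dots,F_d\}$.

Take $A=-I$ and $B_u=I$. Let $B_w$ be diagonal, with entry $1$ in channel $\emptyset$ and $\sigma\in(0,1]$ in all others. Since $F_aF_b=-F_bF_a$, we have $KGK=gK^2=0$ on $\mathcal K_c$. The regulated output is
$$z=\begin{bmatrix}u^\Omega-g^{d-1}x^\emptyset\\ \sigma u\end{bmatrix}.$$

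The controllers in the definition of $\Phi_M$ are $K=\sum_aX_a\otimes F_a$ with $X_a\in\mathbb R^{M\times M}$. They raise the exterior degree by one. Hence $Q=\sum_{r=1}^dg^{r-1}K^r$ is always stable, $x^\emptyset=gw^\emptyset$, and
$$Q^{\Omega\emptyset}=g^{d-1}\mathrm{St}_d(X_1,\dots,X_d).$$
With $\gamma_0^2=\|g^d\|_2^2$, the cost is
$$\gamma_0^2\,\|\mathrm{St}_d(X_1,\dots,X_d)-I_M\|_F^2+\sigma^2\psi_\sigma(X).\tag{13}$$
The last term collects the output $\sigma u$ and the effect on $u^\Omega$ of the disturbances other than $w^\emptyset$. It satisfies $\psi_\sigma(0)=0$ and $0<\psi_\sigma(X)\le\psi_1(X)$ for $X\ne0$.

If $M<N$, then $\mathrm{St}_d$ vanishes, so $X=0$ is the unique minimizer and $\Phi_M=M\gamma_0^2$. This gives uniqueness for one agent, $\hat J_\nu=\nu\gamma_0^2$, and $J_\nu=\hat J_\nu$ for $\nu<\nu_0$.

For $M=N$ we show that $\mathrm{St}_d$ takes the value $I_N$. Put $E_{ij}=e_ie_j'$ and consider the linear map
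$$\Lambda(Y):=\mathrm{St}_d(Y,E_{12},E_{21},\dots,E_{1N},E_{N1}).$$
For $Y=E_{ll}$, the nonzero products correspond to Eulerian circuits of a two-way star with center $1$ and a loop at $l$. Moving a pair $E_{1j}E_{j1}$ is an even permutation. So is a cyclic shift, because $d$ is odd. Hence all signs are positive if $l=1$. All are negative if $l\ne1$, since the loop must then be placed between $E_{1l}$ and $E_{l1}$.

Up to cyclic shifts, there are $(N-1)!$ circuits if $l=1$ and $(N-2)!$ otherwise. Each contributes $E_{jj}$ once for every edge leaving $j$. Summing over $l\ne1$ in the second formula, we obtain
$$\Lambda(E_{11})=(N-1)!\,\operatorname{diag}(N,1,\dots,1),$$
$$\Lambda(I-E_{11})=-(N-2)!\,\operatorname{diag}\big((N-1)^2,N,\dots,N\big).$$
Since $N^2\ne(N-1)^2$, some linear combination $Y$ of $E_{11}$ and $I-E_{11}$ satisfies $\Lambda(Y)=I_N$.

For these matrices, which do not depend on $\sigma$, the first term of (13) vanishes. Thus $\Phi_N=O(\sigma^2)$, and Lemma 3.2 gives $J_{\nu_0}=\gamma_0^2+O(\sigma^2)$. Taking $\sigma$ small proves the theorem. ■

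## VI. CONCLUDING REMARKS

We have examined how far rank-one coordination of homogeneous agents extends under subspace constraints on the links. Convexity of the single-agent problem is not enough. For quadratically invariant subspaces satisfying $\mathcal B_{1,2}$, the rank-one law is optimal for all groups and weights exactly when the cubic condition (6) holds. Without that condition, its cost can approach $\nu$ times the optimum, and no bounded coordination rank need come close.

The reason is that a signal can return to an agent through a cycle of links in the group. Such cycles can produce responses that no admissible stand-alone controller produces. Lemma 3.3 shows that if cycles of lengths two and three contribute nothing new on average, then neither do longer ones.

We have not characterized the subspaces without quadratic invariance for which the rank-one law is optimal, and our converse covers only time-invariant links. Soft coordination constraints, proposed in [10], are also outside the present analysis, since they do not force the diagonal blocks of the controller into $\mathcal K_c$.
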